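# On the Worst-Case Utilization of Class-Constrained Knapsacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of the volume of $N$ class-constrained knapsacks can always be filled by unit items of $M$ types, when the number of items equals the total volume. Shachnai and Tamir proved that $M+N-1$ compartments suffice to fill a fraction $1/\alpha$ if the ratios of volume to compartments differ by a factor of at most $\alpha$. We determine how far this can be improved, by giving hard instances and polynomial time algorithms that match them. For $\alpha=1$ we find the exact worst-case loss of every individual system of knapsacks, for every $M$. For general $\alpha$, with at least $M$ compartments in total and at least $k$ in each knapsack, the best possible guarantee is
$$\min\left\{1-\frac1{(1+\sqrt k)^2},\ \frac2{1+\sqrt\alpha}\right\}.$$
With $M+N-1$ compartments it is $2/(1+\sqrt\alpha)$, while the fairness factor $1/\alpha$ cannot be improved. Finally, for arbitrary instances with at least $k$ compartments in each knapsack, the natural linear relaxation has integrality gap exactly $1-1/(1+\sqrt k)^2$.

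**Key Words.** Knapsack, Class constraints, Data placement, Tight bounds, Utilization, Integrality gap.

## 1. Introduction

**1.1. Problem Statement.** In the *class-constrained multiple knapsack problem* (CMKP) [5], sets $U_1,\dots,U_M$ of unit items are to be packed into knapsacks $K_1,\dots,K_N$. Knapsack $K_j$ has volume $V_j$ and $C_j$ compartments, both positive integers. We allow empty sets. A *placement* puts $Q_{i,j}$ items of $U_i$ into $K_j$, so that $K_j$ receives at most $V_j$ items from at most $C_j$ sets, and $Q_i=\sum_jQ_{i,j}\le|U_i|$. Its *utilization* is $\sum_iQ_i$. It is *$c$-fair* if $Q_i\ge c|U_i|$ for all $i$.

Write $V=\sum_jV_j$ and $C=\sum_jC_j$. Except in Section 4, we assume that $\sum_i|U_i|=V$, as in [5]. The *loss* of a placement is $V-\sum_iQ_i$. This is both the number of unpacked items and the amount of unused volume. A placement without loss is *perfect*.

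The *capacity ratio* of $K_j$ is $V_j/C_j$. We say that the ratios are *within $\alpha$* if the largest is at most $\alpha$ times the smallest, and *uniform* if they are equal. We ask how large a loss can be forced by the choice of the set sizes. The answers involve the functions
$$\lambda(k)=\frac1{(1+\sqrt k)^2},\qquad \mu(\alpha)=\frac{\sqrt\alpha-1}{\sqrt\alpha+1}=1-\frac2{1+\sqrt\alpha}.$$

**1.2. Guarantees for Storage Systems.** The CMKP models a multimedia-on-demand (MOD) server. A knapsack is a disk that stores $C_j$ files and serves $V_j$ streams, and $U_i$ is the set of requests for file $i$. Disks are bought before the popularities of the files are known. The worst-case loss therefore tells the designer how much of the nominal bandwidth can be promised.

**1.3. Related Work.** Shachnai and Tamir [5] proved three guarantees that concern us. If the ratios are uniform and $C\ge M+N-1$, there is a perfect placement (their Theorem 3.2). If the ratios are within $\alpha$ and $C\ge M+N-1$, there is a placement of utilization at least $V/\alpha$ that is $(1/\alpha)$-fair up to rounding (Theorem 3.8 and Remark 3.1). If all $C_j\ge k$, the CMKP has a $k/(k+1)$-approximation (their Section 4).

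The closest later work is by Golubchik, Khanna, Khuller, Thurimella, and Zhu [3]. For uniform ratios and $C\ge M$, they bounded the loss by $\lambda(\min_jC_j)V$. They showed that this is tight for identical knapsacks, using sets of two sizes, and they also gave an approximation scheme in that setting.

Other extensions treat nonunit items with a fixed number of classes [6] and files of different sizes [4]. When the items are listed individually, the CMKP is a separable assignment problem, for which [2] gives the ratio $1-1/e$. When every $C_j$ equals 1, it is a special case of budgeted allocation, whose natural relaxation has gap $3/4=1-\lambda(1)$ [1], [7].

**1.4. Our Results.**

- For uniform ratio $r$ and $C_1\ge\dots\ge C_N$, the worst-case loss with $M$ sets is exactly
$$\max_{n,t}\ \min\{(M-C+n)t,\ (r-t)(C_{n+1}+\dots+C_N)\},$$
over integers $0\le n<N$ and $0\le t\le r$. This formula implies both Theorem 3.2 of [5] and the bound of [3]. In the latter, it replaces the minimum number of compartments by the average.
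- For ratios within $\alpha$, $C\ge M$, and all $C_j\ge k$, the tight bound on the loss is $\max\{\lambda(k),\mu(\alpha)\}V$. Thus the losses caused by small knapsacks and by unequal ratios do not add up. The bound of [3] holds unchanged for nonuniform ratios up to a sharp threshold, which is $\alpha=25/9$ for $k=1$.
- For ratios within $\alpha$ and $C\ge M+N-1$, the utilization factor $1/\alpha$ of [5] improves to $2/(1+\sqrt\alpha)$ and no further. The fairness factor $1/\alpha$ is already best possible.
- For arbitrary instances, a solution of the natural relaxation can be rounded at a total cost of at most $\sum_j\lambda(C_j)x_j$, where $x_j$ is the fractional load of $K_j$. If all $C_j\ge k$, this raises $k/(k+1)$ to $1-\lambda(k)$, which is the integrality gap.

We fill each knapsack by the moving window of [5]. The comparison of unpacked items with unused volume comes from [3], and our first family of hard instances adapts their two-size examples. The main new ingredients are the order in which knapsacks are filled and a way of charging the loss to individual knapsacks.

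Section 2 contains the filling procedure and the hard instances. Section 3 proves the matching bounds, and Section 4 treats arbitrary instances. Section 5 returns to storage systems, and Section 6 lists open questions.

## 2. Preliminaries

For any numbering of the knapsacks, put $D_n=C_{n+1}+\dots+C_N$, so that $D_0=C$ and $D_N=0$. By the Cauchy–Schwarz inequality,
$$\lambda(k)\,(ky+z)\left(\frac1y+\frac1z\right)\ge1\qquad\text{for all real }k,y,z>0.\tag{1}$$

**2.1. Rational Quantities.** We may allow the $Q_{i,j}$ to be rational, provided that each $K_j$ still receives positive quantities from at most $C_j$ sets.

**LEMMA 2.1.** *A placement with rational quantities can be converted in polynomial time into an integral one that has no smaller utilization and packs at least $\lfloor Q_i\rfloor$ items of each $U_i$.*

PROOF. Keep the pairs $(i,j)$ with $Q_{i,j}>0$ as arcs. The placement is a flow in which $U_i$ sends between $\lfloor Q_i\rfloor$ and $|U_i|$ units, and $K_j$ receives at most $V_j$. These bounds are integers, so there is an integral maximum flow subject to them. □

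**2.2. Filling One Knapsack.** Our algorithms keep the positive remainders of the sets in a sorted list $e_1\ge\dots\ge e_m$. We put $e_i=0$ for $i>m$, and $P(z)=e_1+\dots+e_z$ for integers $z\ge0$. A *step* fills a knapsack that has $c$ compartments and a *target* $x>0$, as follows.

1. If $P(c)<x$, pack $e_1,\dots,e_c$ completely and delete them. The step is *deficient*. Its *waste* is $w=x-P(c)$, and its *level* is $\pi=e_c$.
2. Otherwise, let $q$ be the largest index with $e_q+\dots+e_{q+c-1}\ge x$. These $c$ entries form the *window*. By maximality, $e_{q+1}+\dots+e_{q+c-1}<x$. Pack these $c-1$ entries completely, and take from $e_q$ what is needed to reach $x$. Delete the window, and insert the remainder $\rho$ of $e_q$ if it is positive. The step is *saturating*.

**LEMMA 2.2.** *Let $P$ and $P'$ be the prefix sums before and after a step.*

(a) *In a deficient step, $P'(z)=P(z+c)-x+w$ for all $z\ge0$, and no remaining entry exceeds $\pi$.*

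(b) *In a saturating step, the first $q-1$ entries do not change, and $P'(z)\ge P(z+c-1)-x$ for all $z\ge q$.*

(c) *In a deficient step with $\pi>0$, we have $\lambda(c)\,x\,(1/\pi+1/w)\ge1$.*

PROOF. Part (a) is immediate. In (b), the first assertion holds because $\rho<e_q$. For the second, the $z$ entries $e_1,\dots,e_{q-1},\rho,e_{q+c},\dots,e_{z+c-1}$ have sum $P(z+c-1)-x$. Part (c) follows from (1), since $x\ge c\pi+w$. □

Entries never grow. Hence, by (a), the levels of successive deficient steps are nonincreasing.

**2.3. Hard Instances.** The first family has one exceptional set and many equal sets. If the exceptional set visits few knapsacks, the other knapsacks stay partly empty. If it visits many, it takes compartments that the other sets need.

**LEMMA 2.3.** *Consider knapsacks with uniform ratio $r$ and $C_1\ge\dots\ge C_N$. For all integers $M\ge1$, $0\le n<N$, and $0\le t\le r$, there is an instance with $M$ sets in which every placement loses at least $\min\{(M-C+n)t,\ (r-t)D_n\}$.*

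PROOF. If $(M-1)t>V$, choose sizes of at most $t$ that sum to $V$. At most $Ct$ items can be packed, so the loss is at least $(r-t)C\ge(r-t)D_n$.

Otherwise, let $|U_2|=\dots=|U_M|=t$ and $|U_1|=V-(M-1)t$. A knapsack $K_j$ that receives nothing from $U_1$ has unused volume at least $(r-t)C_j$. So if $U_1$ occurs in at most $n$ knapsacks, the loss is at least $(r-t)D_n$. If it occurs in more than $n$, at most $C-n-1$ compartments remain for the other $M-1$ sets. At least $M-C+n$ of these sets are then entirely unpacked. □

**EXAMPLE 2.1.** We recover the lower bound of [3] in a form used below. Take $N$ identical knapsacks with $k$ compartments each, and let $M=C=Nk$. For $0<n<N$, put $t=k(N-n)$ and $r=t+n$. Lemma 2.3 forces a loss of $nk(N-n)$. With $\nu=n/N$, this is the fraction
$$\frac{\nu(1-\nu)}{k(1-\nu)+\nu}$$
of $V$. It tends to $\lambda(k)$ as $\nu\to\sqrt k/(1+\sqrt k)$.

The second family has two knapsacks of different ratios and almost equal sets.

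**LEMMA 2.4.** *Let $\alpha>1$, $k\ge1$, and $\varepsilon>0$. Among the instances with $N=2$, $C=M+N-1$, all $C_j\ge k$, and ratios within $\alpha$, there is*

(a) *one in which every placement loses at least $(\mu(\alpha)-\varepsilon)V$;*

(b) *one in which no placement is $(1/\alpha+\varepsilon)$-fair.*

PROOF. Choose positive integers $a<t<b$ with $b/a\le\alpha$, and a large integer $h\ge k$. Put
$$C_1=h(t-a),\quad V_1=bC_1,\qquad C_2=h(b-t),\quad V_2=aC_2.$$
Then $V=ht(b-a)=tC$. Take one set of size $2t$ and $C-2$ sets of size $t$.

Knapsack $K_1$ holds at most $(C_1+1)t$ items. The loss, divided by $V$, is therefore at least
$$\frac{(t-a)(b-t)}{t(b-a)}-\frac1C.$$
As $h\to\infty$, $b/a\to\alpha$, and $t/a\to\sqrt\alpha$, this tends to $(\sqrt\alpha-1)^2/(\alpha-1)=\mu(\alpha)$. This proves (a).

At least $M-C_1=C_2-1$ sets do not occur in $K_1$. A $c$-fair placement must thus satisfy $c\,t(C_2-1)\le aC_2$. Letting $h\to\infty$ and $t/a\to\alpha$ proves (b). □

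## 3. The Worst-Case Loss

In this section the target of $K_j$ is $V_j$. The loss is then the sum of the wastes. Moreover, the sum of the list is always at least the total volume of the knapsacks not yet filled.

**3.1. Uniform Capacity Ratio.** For a given system of knapsacks, let $L(M)$ be the maximum, over all instances with $M$ sets, of the smallest loss of a placement.

**THEOREM 3.1.** *If the knapsacks have uniform ratio $r$ and $C_1\ge\dots\ge C_N$, then*
$$L(M)=\max_{n,t}\ \min\{(M-C+n)t,\ (r-t)D_n\},\tag{2}$$
*where $n,t$ range over the integers with $0\le n<N$ and $0\le t\le r$. A placement with loss at most $L(M)$ can be found in polynomial time.*

PROOF. Lemma 2.3 gives the lower bound. For the upper bound we would like to fill large knapsacks first. However, a large knapsack may reach its volume without using all of its compartments. We postpone such knapsacks, a device also used by the algorithm $\mathcal A_r$ of [5].

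Call a list *coarse for $K_j$* if every choice of $C_j-1$ of its positive entries has sum at least $V_j$. This holds vacuously if there are fewer than $C_j-1$ entries, and it never holds if $C_j=1$. Deleting entries preserves coarseness. Call the list *nearly coarse for $K_j$* if deleting at most one entry makes it coarse. In that case, deleting the last entry does so.

THE ALGORITHM $\mathcal A_1$. In each iteration, fill the unfilled knapsack of smallest index for which the list is not coarse. If there is none, fill any unfilled knapsack. An iteration of this second kind is called *free*.

For the analysis we mark knapsacks, permanently. At the start of a free iteration, we mark all unfilled knapsacks. At the start of any other iteration, we mark the unfilled knapsacks whose indices are smaller than the chosen index. In both cases the list is coarse for each knapsack being marked.

**CLAIM 3.2.** *Every marked knapsack is filled by a saturating step.*

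PROOF. Suppose that $K_h$ is filled while the list is nearly coarse for it. Then the step is saturating, and its window contains the last entry $e_m$. If $m\le C_h$, this holds because the list has sum at least $V_h$. If $m>C_h$, the last $C_h$ entries have sum at least $V_h$, so $q\ge m-C_h+1$.

It remains to show that the list stays nearly coarse for a marked knapsack $K_j$ until $K_j$ is filled. We use induction on the iterations, for all marked knapsacks together. Consider a step that fills $K_h$, where $h\ne j$. It deletes some entries and inserts at most one. So if the list was coarse for $K_j$, it is nearly coarse afterward.

If the list was only nearly coarse for $K_j$, the rule of the algorithm gives $h<j$. Since $K_h$ was unfilled when $K_j$ was marked, it is marked too. By the induction hypothesis and the first paragraph, its window contains the last entry. The entries outside the window therefore form a coarse list for $K_j$, and the new list is nearly coarse. □

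If no step is deficient, the loss is zero. Otherwise, let $K_{n+1}$ be the first knapsack filled by a deficient step.

**CLAIM 3.3.** *The knapsacks filled before $K_{n+1}$ are exactly $K_1,\dots,K_n$. For $j\le n$, filling $K_j$ shortens the list by at least $C_j-1$.*

PROOF. By Claim 3.2, $K_{n+1}$ is never marked. Hence no knapsack of larger index is filled before it, and no iteration up to and including its own is free.

Just before $K_{n+1}$ is filled, $P(C_{n+1})<rC_{n+1}$, while the whole list has sum at least $rC_{n+1}$. So $m>C_{n+1}$, and the average entry is smaller than $r$. Let $K_j$ be any unfilled knapsack. The list has sum at least $rC_j$, so $m>C_j$, and its $C_j-1$ smallest entries have sum less than $V_j$. Thus the list is coarse for no unfilled knapsack, and $n+1$ is the smallest unfilled index.

When $K_j$ was filled, for $j\le n$, the list was not coarse for it. Its last $C_j-1$ entries had sum less than $V_j$, so the window consisted of $C_j$ positive entries. At most one entry was inserted in their place. □

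After $K_{n+1}$ is filled, all entries are smaller than $r$, so every later step is deficient. A deficient step for $K_j$ deletes $C_j$ positive entries, because the whole list has sum at least $V_j$. The final list therefore has length at most
$$M-\sum_{j\le n}(C_j-1)-D_n=M-C+n.$$

Let $t$ be the level of the last step. It is an integer with $0\le t<r$. Each entry of the final list is at most $t$, so the loss is at most $(M-C+n)t$. Each entry packed into $K_{n+1},\dots,K_N$ is at least $t$, so the loss is also at most $(r-t)D_n$. This proves (2). □

**COROLLARY 3.4.** *Under the hypotheses of Theorem 3.1, let $s=C-M$ and $\bar k=C/N$.*

(a) *If $s\ge N-1$, then $L(M)=0$.*

(b) *If $s=N-2$, then $L(M)=\lfloor V_N/(C_N+1)\rfloor$.*

(c) *If $s\le N$, then $L(M)\le(1-s/N)\,\lambda(\bar k)\,V$.*

PROOF. In (a), the first term in (2) is never positive. In (b), only $n=N-1$ can contribute, and the maximum of $\min\{t,V_N-tC_N\}$ over integers $t$ is the stated value.

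For (c), suppose that $L=L(M)>0$ is attained at $n,t$. Then $0<t<r$. Since $D_n\le(N-n)\bar k$, we have $n-s\ge L/t$ and $N-n\ge L/(\bar k(r-t))$. Adding these and applying (1) gives $N-s\ge L/(\lambda(\bar k)\bar kr)$. Finally, $V=N\bar kr$. □

Part (a) is Theorem 3.2 of [5]. Part (c) strengthens the bound of [3].

**REMARK 3.1.** The algorithm $\mathcal A_u$ of [5] fills small knapsacks first. That order does not attain (2). Take $C_1=c\ge2$, $C_2=1$, and $r=c+1$, with one set of size $2c+1$ and $c$ sets of size $c$. Saturating $K_2$ first leaves $c+1$ entries of size $c$ and loses $c$ items, whereas $L(M)=\lfloor(c+1)/2\rfloor$.

**3.2. Nonuniform Capacity Ratios.** An instance may combine small knapsacks, as in Example 2.1, with unequal ratios, as in Lemma 2.4. We show that, when $C\ge M$, no combination is worse than the worse of these two families.

**THEOREM 3.5.** *If $C\ge M$ and the ratios are within $\alpha$, a placement with loss at most*
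$$\sum_{j=1}^N\max\{\lambda(C_j),\mu(\alpha)\}\,V_j\tag{3}$$
*can be found in polynomial time. In particular, if all $C_j\ge k$, its utilization is at least*
$$\min\left\{1-\frac1{(1+\sqrt k)^2},\ \frac2{1+\sqrt\alpha}\right\}V.$$
*This factor is best possible for every integer $k\ge1$ and every real $\alpha\ge1$.*

PROOF. The last assertion follows from Example 2.1 and Lemma 2.4(a). We state the algorithm for general targets $x_j$, since Section 4 uses it again.

THE ALGORITHM $\mathcal A_2$. Put $\beta_j=\lambda(C_j)x_j$. Renumber the knapsacks so that $\beta_1\ge\dots\ge\beta_N$, and fill them in this order.

Here we take $x_j=V_j$. Write $\mu=\mu(\alpha)$, and let $B_j=\max\{\beta_j,\mu V_j\}$ be the $j$th term of (3). Let $W$ be the loss. We may assume that $W>0$.

One expression for $W$ is the sum of the wastes $w_j$ of the deficient steps. We now derive a second one. Let $P_j$ denote the prefix sums after step $j$, and let $E_j$ be the sum of the entries in positions beyond $D_j$ at that time. Then $E_0=0$ because $M\le C$, and $E_N=W$. By Lemma 2.2(a), a deficient step has $E_j=E_{j-1}$. Hence $W$ is the sum, over the saturating steps, of
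$$\Delta_j=E_j-E_{j-1}=P_{j-1}(D_j+C_j)-V_j-P_j(D_j).$$

**CLAIM 3.6.** *Let step $l$ be deficient, with level $t$. For every saturating step $j$, either $\Delta_j\le C_jt-V_j$, or else $j<l$ and $\Delta_j\le t$.*

PROOF. Suppose that $j>l$. All entries before step $j$ are at most $t$. Of the first $D_j+C_j$ entries, at least $D_j$ lie outside the window. Thus $P_j(D_j)\ge P_{j-1}(D_j+C_j)-C_jt$, which gives $\Delta_j\le C_jt-V_j$.

Now let $j<l$, and put $z=D_j+1$. The steps after step $j$ alter at most $D_j$ entries, and no entry of the final list exceeds $t$. So the $z$th entry after step $j$ is at most $t$. Let the window of step $j$ start at position $q$. We apply Lemma 2.2(b).

If $z<q$, the first $z$ entries do not change. Then $P_j(D_j)=P_{j-1}(D_j)$, and before the step all entries from position $z$ onward were at most $t$. Again $\Delta_j\le C_jt-V_j$.

If $z\ge q$, then
$$P_j(D_j)+t\ \ge\ P_j(z)\ \ge\ P_{j-1}(D_j+C_j)-V_j,$$
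so $\Delta_j\le t$. □

Choose the deficient step $l$ that minimizes $\kappa=B_l/w_l$, and let $t$ be its level. We have $t>0$, since otherwise no item would remain unpacked. Every deficient step $j$ satisfies $\kappa w_j\le B_j$. This proves (3) if $\kappa\ge1$, so assume that $\kappa<1$.

**CLAIM 3.7.** *Every saturating step $j$ satisfies $(1-\kappa)\Delta_j\le B_j$.*

PROOF. We follow the two alternatives of Claim 3.6. First suppose that $j<l$ and $\Delta_j\le t$. Lemma 2.2(c) gives
$$1-\kappa\le1-\beta_l/w_l\le\beta_l/t.$$
By the order of the knapsacks, $(1-\kappa)\Delta_j\le\beta_l\le\beta_j\le B_j$.

Next suppose that $\Delta_j\le C_jt-V_j$. Put $u=C_lt/V_l$. Then $0<w_l\le(1-u)V_l$, and hence $\kappa\ge\mu/(1-u)$. As the ratios are within $\alpha$, we have $\Delta_j\le(\alpha u-1)V_j$. There is nothing to prove unless $\alpha u>1$. In that case, apply (1) with $k=\alpha$, $y=1-u$, and $z=\alpha u-1$. Since $ky+z=\alpha-1$ and $(\alpha-1)\lambda(\alpha)=\mu$, we obtain
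$$\frac\mu{1-u}+\frac\mu{\alpha u-1}\ge1.$$
Therefore $1-\kappa\le\mu/(\alpha u-1)$, and $(1-\kappa)\Delta_j\le\mu V_j\le B_j$. □

Averaging the two expressions for $W$ gives
$$W=\sum_{j\text{ deficient}}\kappa w_j+\sum_{j\text{ saturating}}(1-\kappa)\Delta_j\le\sum_{j=1}^NB_j.\qquad\square$$

With the number of compartments assumed in [5], the term $\lambda$ disappears. A scaling argument suffices for this case.

**THEOREM 3.8.** *If $C\ge M+N-1$ and the ratios are within $\alpha$, one can find in polynomial time a placement that has utilization at least $2V/(1+\sqrt\alpha)$ and packs at least $\lfloor|U_i|/\alpha\rfloor$ items of each $U_i$. Neither factor can be increased, even if the other requirement is dropped.*

PROOF. For $\alpha=1$ this is Corollary 3.4(a), so let $\alpha>1$. Give $K_j$ the artificial volume $VC_j/C$. These volumes have uniform ratio. After multiplying all volumes and set sizes by $C$, we can apply Corollary 3.4(a). Dividing by $C$ again gives a perfect placement with rational quantities for the artificial volumes.

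Write $V_j=r y_jC_j$, where $r$ is the smallest ratio and $1\le y_j\le\alpha$. Put $y=V/(rC)$, the mean of the $y_j$ with weights $C_j$. Multiply all quantities in $K_j$ by $\min\{1,y_j/y\}$, which is at least $1/\alpha$. The result respects the true volumes and is $(1/\alpha)$-fair.

By convexity, $\max\{y-y_j,0\}\le(y-1)(\alpha-y_j)/(\alpha-1)$. The loss, divided by $V$, is therefore
$$\frac{\sum_jC_j\max\{y-y_j,0\}}{Cy}\le\frac{(y-1)(\alpha-y)}{(\alpha-1)y}=\frac{\alpha+1-y-\alpha/y}{\alpha-1}\le\mu(\alpha).$$
Now apply Lemma 2.1. Both factors are optimal by Lemma 2.4. Its proof is unaffected when all sizes and volumes are multiplied by a large integer, so the rounding in the statement does not matter. □

## 4. Approximation Algorithm for the CMKP

We now make no assumption on the ratios, the number of sets, or the total number of items. A fixed fraction of $V$ may then be out of reach, so we compare with the linear program
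$$\begin{aligned}\text{maximize}\quad&\sum_{i,j}|U_i|\,y_{i,j}\\ \text{subject to}\quad&\sum_jy_{i,j}\le1\quad\text{for all }i,\\ &\sum_iy_{i,j}\le C_j,\qquad\sum_i|U_i|\,y_{i,j}\le V_j\quad\text{for all }j,\\ &y\ge0.\end{aligned}\tag{4}$$
Every placement gives a feasible solution, with $y_{i,j}=Q_{i,j}/|U_i|$ for nonempty sets and $y_{i,j}=0$ otherwise. So (4) is a relaxation of the CMKP.

**THEOREM 4.1.** *Let $y$ be a rational feasible solution of (4), and put $x_j=\sum_i|U_i|y_{i,j}$. A placement with utilization at least*
$$\sum_{j=1}^N\bigl(1-\lambda(C_j)\bigr)x_j$$
*can be found in polynomial time. For no integer $k\ge1$ can $\lambda(k)$ be replaced by a smaller number.*

PROOF. Discard the knapsacks with $x_j=0$, and run $\mathcal A_2$ with targets $x_j$. By Lemma 2.1, it suffices to bound the total waste by $\sum_j\beta_j$. For a set $S$ of knapsacks, let $x(S)$ and $C(S)$ be its total target and its total number of compartments. The next claim says that a saturating step costs the remaining knapsacks at most one compartment.

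**CLAIM 4.2.** *Suppose that $n$ saturating steps have been made so far, and that the waste so far is $W$. Then every set $S$ of unfilled knapsacks, including the empty set, satisfies*
$$x(S)+W\le P\bigl(C(S)+n\bigr).$$

PROOF. We use induction on the number of steps.

*Base.* The numbers $Y_i=\sum_{j\in S}y_{i,j}$ lie in $[0,1]$ and have sum at most $C(S)$. Hence $x(S)=\sum_i|U_i|Y_i\le P(C(S))$.

*Induction Step.* Suppose that $K_j$ is filled next, where $j\notin S$. If the step is deficient, Lemma 2.2(a) and the hypothesis for $S\cup\{j\}$ give
$$P'(C(S)+n)=P(C(S)+C_j+n)-x_j+w_j\ge x(S)+W+w_j.$$

If it is saturating, put $z=C(S)+n+1$ and use Lemma 2.2(b). When $z<q$, the hypothesis for $S$ gives
$$P'(z)=P(z)\ge P(z-1)\ge x(S)+W.$$
When $z\ge q$, the hypothesis for $S\cup\{j\}$ gives
$$P'(z)\ge P(C(S)+C_j+n)-x_j\ge x(S)+W.\qquad\square$$

Let step $l$ be deficient, with level $\pi_l$, and let $n_l$ be the number of saturating steps before it. Apply Claim 4.2 just after this step, with $S=\emptyset$. All entries are then at most $\pi_l$, so the waste so far is at most $n_l\pi_l$. In particular, $\pi_l>0$. Since the levels are nonincreasing,
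$$\sum_{j\le l,\ j\text{ deficient}}\frac{w_j}{\pi_j}\le n_l.\tag{5}$$

Put $g_j=1+w_j/\pi_j$ for deficient steps, and $g_j=0$ for saturating steps. By (5), $g_1+\dots+g_l\le l$ for every deficient $l$, and hence for every $l$. Lemma 2.2(c) gives $w_j\le\beta_jg_j$ for deficient steps. With $\beta_{N+1}=0$, the total waste is thus at most
$$\sum_j\beta_jg_j=\sum_l(\beta_l-\beta_{l+1})(g_1+\dots+g_l)\le\sum_l(\beta_l-\beta_{l+1})\,l=\sum_j\beta_j.$$

For the last assertion, take the instances of Example 2.1. The solution $y_{i,j}=1/N$ is feasible and has value $V$, while the fraction of $V$ that every placement must lose approaches $\lambda(k)$. □

**COROLLARY 4.3.** *On instances with all $C_j\ge k$, the CMKP has a polynomial time $(1-\lambda(k))$-approximation. Over these instances, the infimum of the ratio of the optimal utilization to the value of (4) is exactly $1-\lambda(k)$.*

For $k=1,2,4$, the factors $1/2$, $2/3$, $4/5$ of [5] become $3/4$, $2\sqrt2-2$, $8/9$.

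## 5. Application to MOD Systems

Assume that the number of requests equals the total load capacity, and that there is room for one copy of every file.

**5.1. Disks of Uniform Ratio.** A few small disks do little harm. Consider nine disks that store 100 files each and one disk that stores a single file. The bound of [3] promises service to $3/4$ of the requests, while Corollary 3.4(c) promises more than 99%. Formula (2) gives the exact figure. It also gives the exact worst-case cost of each title added to the library.

**5.2. Disks of Different Ratios.** Suppose that every disk stores at least $k$ files. By Theorem 3.5, the guarantee $1-\lambda(k)$ for identical disks extends to all systems with ratios within $\alpha$ if and only if
$$\alpha\le\left(\frac{1+\lambda(k)}{1-\lambda(k)}\right)^2.$$
For $k=2$ this threshold is $\alpha=2$. Such a system serves at least a fraction $2\sqrt2-2>0.82$ of the requests. For $\alpha=2$, Theorem 3.8 of [5] guarantees one half, and it requires $N-1$ additional storage units.

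## 6. Discussion

We have determined the worst-case loss of each system of uniform ratio, and the tight bound in terms of $k$ and $\alpha$ when $C\ge M$. Three questions are left open.

- The bound (3) is tight over the class given by $k$ and $\alpha$, but it need not be tight for an individual system. What is the complexity of computing $L(M)$ when the ratios are not uniform?
- For $\alpha=1$, formula (2) covers the whole range between $C=M$ and $C=M+N-1$. For $\alpha>1$ and $\lambda(k)>\mu(\alpha)$, how does the worst-case fraction lost fall from $\lambda(k)$ to $\mu(\alpha)$ over this range?
- Corollary 4.3 limits what can be proved against the relaxation (4), and is not a hardness result. Which valid inequalities reduce its gap?
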